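# SUBLEVEL SETS OF CONTINUOUS CONVEX FUNCTIONS: THE OPTIMAL BOUNDEDNESS CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst, Théra and Volle showed that a function with an affine minorant is bounded below when one of its sublevel sets is self-equilibrated. We determine how far this can be improved for real-valued continuous convex functions on a locally convex space. A proper closed convex set with interior points is a sublevel set of such a function with infimum $-\infty$ if and only if it lies in no slab and countably many of its translates cover the space.

The covering condition is superfluous in separable spaces and is needed in every nonseparable reflexive Banach space. Nevertheless we construct, in ZFC, a nonseparable Banach space in which it is superfluous. Its density is the continuum, which under Martin's Maximum is the least possible.

*Mathematics Subject Classification.* 52A41, 46N10, 46B26.

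*Key words and phrases.* Sublevel set, bounded below convex function, self-equilibrated set, growth direction, extreme point, nonseparable Banach space.

## 1. INTRODUCTION AND NOTATIONS

This note asks when the shape of a single sublevel set forces a convex function to be bounded below. For extended-real-valued functions the answer was given by Ernst, Théra and Volle [4]. They call a set *self-equilibrated* when its barrier cone is a linear space, and they prove that

(●) a function with a continuous affine minorant is bounded below if it has a self-equilibrated sublevel set.

They also show that no other set has this effect ([4, Proposition 1]). The function used for this is equal to $+\infty$ outside the set, which leaves room for improvement when the functions are real-valued, continuous and convex. Indeed, one line in the barrier cone is then enough:

(■) a continuous convex function is bounded below if one of its sublevel sets lies in a slab.

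This *slab criterion* can be read off from [4, Corollary 2 and Remark 5]. The link behind it, between sublevel sets and the domain of the conjugate, goes back to Rockafellar [14]. It applies, for instance, to the half-strip $[0,+\infty)\times[-1,1]$, which is not self-equilibrated.

Our purpose is to find where the improvement stops. The set
$$S=\{x\in\ell_2(\Gamma):\ x_\gamma\le1\ \ \forall\gamma\in\Gamma\},$$
which lies in no slab, shows what is involved. When $\Gamma=\{1,2,\dots\}$, it is a sublevel set of the continuous convex function $\sup_n n(x_n-1)$, which is unbounded below. When $\Gamma$ is uncountable no such function exists, because of a second criterion:

(★) a continuous convex function is bounded below if it has a sublevel set of which no countable family of translates covers the space.

The main result of Section 2 (Theorem 1) says that there is no third criterion. In any locally convex space, a proper closed convex set with interior points which escapes (■) and (★) is a sublevel set of a continuous convex function unbounded below. In particular, (■) alone is optimal in separable spaces, and so is its counterpart for growth directions (Corollaries 1 and 2). In normed spaces, Theorem 2 identifies the inradius of the set as the critical radius of the balls on which the function can be bounded.

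Section 3 gives two families of examples (Theorem 3). In every infinite-dimensional Banach space, Theorem 1 fails if continuity is replaced by boundedness on bounded sets. In every Banach space with an operator of nonseparable range into some $c_0(\Gamma)$, criterion (★) applies to sets which (■) misses.

One may then expect (■) to be optimal on a Banach space only when the space is separable. Section 4 disproves this in ZFC (Theorem 4). In dual terms, we obtain a nonseparable Banach space $X$ such that each extreme point of each weak\* compact convex subset of $X^\star$ is a $G_\delta$ point of that subset.

The closest earlier examples known to us are the nonseparable spaces without support sets of Koszmider [10] and of Lopez-Abad and Todorcevic [12]. They imitate a different property of separable spaces and are obtained by forcing. By Todorcevic [15], spaces of that kind do not exist under Martin's Maximum. Our construction borrows its diagonalization from van Douwen [3], whose method is a ZFC relative of the Kunen line [8]. We combine it with alternating signs, in the spirit of the classical spaces of odd continuous functions (see [11]).

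The last section discusses the density of the example and raises an open question.

### 1.1. Definitions and notations.

Throughout, $X$ is a real Hausdorff locally convex space, and its dual $X^\star$ carries the weak\* topology. *Continuous convex functions are real-valued and defined on all of $X$.* We write $[\Phi\le m]=\{x:\Phi(x)\le m\}$ for $m\in\mathbb R$. For $S\subset X$, the barrier cone and the polar are
$$\mathcal B(S)=\{y\in X^\star:\ \sup_{x\in S}\langle x,y\rangle<+\infty\},\qquad S^\circ=\{y\in X^\star:\ \sup_{x\in S}\langle x,y\rangle\le1\},$$
and $S^\perp$ is the annihilator.

A *slab* is a set $\{x:|\langle x,y\rangle|\le1\}$ with $y\in X^\star\setminus\{0\}$. A *body* is a closed convex set, different from $X$, with nonempty interior. If $S$ is a body and $0\in\operatorname{int}S$, then $S^\circ$ is compact, convex and different from $\{0\}$, and
$$S=\{x:\ \langle x,y\rangle\le1\ \ \forall y\in S^\circ\}.\tag{1}$$

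In a normed space, $B(x,R)$ is the closed ball, and the *inradius* $r(S)$ is the supremum of the radii of the balls contained in $S$. The *density* of a space is the least cardinality of a dense subset. Finally, $\mathbb N=\{0,1,\dots\}$, $\mathfrak c=2^{\aleph_0}$, and $1_A$ is the function equal to $1$ on $A$ and to $0$ elsewhere.

## 2. WIDE AND COVERING BODIES: THE OPTIMAL CRITERION

We first name the sets to which (■) and (★) do not apply.

**Definition 1.** *A body is* wide *if it lies in no slab, that is, if its barrier cone contains no line. It is* countably covering *if $X$ is the union of countably many of its translates.*

Both properties are invariant under translation, and both can be read on the polar.

**Lemma 1.** *Let $S$ be a body with $0\in\operatorname{int}S$, and let $P=S^\circ$. Then $S$ is wide if and only if $0$ is an extreme point of $P$. Moreover, the following are equivalent:*

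*(a) $S$ is countably covering;*

*(b) $P\cap D^\perp=\{0\}$ for some countable $D\subset X$;*

*(c) $\{0\}$ is a $G_\delta$ subset of $P$.*

*Proof of Lemma 1:* The point $0$ fails to be extreme exactly when $\pm y\in P$ for some $y\ne0$, which means that $S$ lies in a slab.

If $X=S+D$, every $y\in P\cap D^\perp$ is bounded above on $X$, hence is zero. So (a) implies (b).

Assume (b), and consider the open convex set $\operatorname{int}S+\operatorname{span}D$. If it were not $X$, some $y\neq0$ would be bounded above on it, and a positive multiple of $y$ would lie in $P\cap D^\perp$. Thus for every $x$ the open set $x-\operatorname{int}S$ meets $\operatorname{span}D$. It therefore contains a rational linear combination of elements of $D$. This gives (a).

Under (b), the open sets $\{y\in P:|\langle d,y\rangle|<1/k\}$, with $d\in D$ and $k\ge1$, have intersection $\{0\}$. This gives (c). Conversely, each neighborhood of $0$ in $P$ contains $P\cap F^\perp$ for some finite $F$, so (c) implies (b). $\square$

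**Lemma 2.** *A wide body contains a translate of every finite set.*

*Proof of Lemma 2:* Suppose that the body $S$ contains no translate of $\{z_1,\dots,z_k\}$. Then the open convex set $W=\prod_i(\operatorname{int}S-z_i)$ misses the diagonal of $X^k$. By the Hahn–Banach theorem, some nonzero $(y_1,\dots,y_k)\in(X^\star)^k$ vanishes on the diagonal and is negative on $W$. Hence $\sum_iy_i=0$, and every $y_i$ belongs to $\mathcal B(S)$. Choose $j$ with $y_j\ne0$. Since $-y_j=\sum_{i\ne j}y_i$ also belongs to $\mathcal B(S)$, the body is not wide. $\square$

We can now describe the sublevel sets.

**Theorem 1.** *A subset $S$ of a locally convex space $X$ is a sublevel set of a continuous convex function unbounded below if and only if $S$ is a wide and countably covering body.*

*Proof of Theorem 1:* Let $S$ be a sublevel set of such a function $\Phi$. We may suppose that $S=[\Phi\le0]$. This closed convex set contains the nonempty open set $\{\Phi<0\}$. It differs from $X$, since a convex function bounded above on $X$ is constant. So $S$ is a body.

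Choose $u_n\in X$ with $\Phi(2u_n)\to-\infty$. For each $z\in X$,
$$\Phi(z+u_n)\le\tfrac12\Phi(2z)+\tfrac12\Phi(2u_n),$$
so $z+u_n\in S$ for all large $n$. Thus $X=\bigcup_n(S-u_n)$. Moreover $z=(z+u_n)-u_n\in S-S$ for large $n$. Hence $S-S=X$, and $S$ lies in no slab.

Conversely, let $S$ be a wide and countably covering body. After a translation, $0\in\operatorname{int}S$. Put $P=S^\circ$, take $D=\{d_1,d_2,\dots\}$ as in Lemma 1(b), and set
$$p_n(y)=\max_{k\le n}|\langle d_k,y\rangle|\qquad(n\ge1).$$
By Lemma 2 there is $x_n\in X$ such that $x_n\pm n^2d_k\in S$ for all $k\le n$. Consequently
$$2-\langle x_n,y\rangle\ge1+n^2p_n(y)\qquad\forall y\in P.\tag{2}$$
For $y\in P\setminus\{0\}$ define the positive weight
$$c(y)=\sup_{n\ge1}\frac{n}{2-\langle x_n,y\rangle}.$$

We claim that
$$c\ \text{ is bounded on every compact set }K\subset P\setminus\{0\}.\tag{3}$$
The open sets $\{p_n>1/n\}$ increase with $n$ and cover $P\setminus\{0\}$. So there is $N$ such that $p_n>1/n$ on $K$ for all $n\ge N$. For $y\in K$, relation (2) bounds the $n$-th term of the supremum by $1$ when $n\ge N$, and by $n$ when $n<N$. Hence $c\le N$ on $K$, as claimed.

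Now set
$$\Phi(z)=\sup_{y\in P\setminus\{0\}}c(y)\big(\langle z,y\rangle-1\big).\tag{4}$$
This is the supremum of a nonempty family of affine functions. For fixed $z$, the terms are negative unless $y$ lies in the compact set $\{y\in P:\langle z,y\rangle\ge1\}$, and on that set they are bounded by (3). So $\Phi$ is convex and real-valued.

By (1), $[\Phi\le0]=S$. In particular $\Phi$ is bounded above on a nonempty open set, and is therefore continuous on $X$. Finally, for all $n\ge1$ and $y\in P\setminus\{0\}$,
$$c(y)\big(\langle x_n/2,y\rangle-1\big)=-\tfrac12\,c(y)\big(2-\langle x_n,y\rangle\big)\le-\tfrac n2 .$$
Thus $\Phi(x_n/2)\le-n/2$. $\square$

The first half of this proof establishes (■) and (★). We next ask when (■) suffices by itself.

**Definition 2.** *The slab criterion is* optimal on $X$ *if every wide body in $X$ is a sublevel set of a continuous convex function unbounded below. Equivalently, every wide body is countably covering.*

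**Corollary 1.** *The slab criterion is optimal on every separable locally convex space. It is optimal on a Banach space $X$ if and only if each extreme point of each weak\* compact convex set $K\subset X^\star$ is a $G_\delta$ point of $K$.*

*Proof of Corollary 1:* If $D$ is dense and $S$ is a body, then $X=S+D$. This proves the first statement.

In the second, the condition is sufficient by Lemma 1. For necessity, let $p$ be an extreme point of $K\ne\{p\}$. The set $P=K-p$ is norm bounded. Hence $S=\{x:\langle x,y\rangle\le1\ \forall y\in P\}$ is a body with $0\in\operatorname{int}S$, and $S^\circ=P$. Lemma 1 applies to $S$. $\square$

The second criterion of [4] uses the cone $G_\Phi=\bigcap_m\mathcal B([\Phi\le m])$ of *growth directions*, and requires it to be a linear space ([4, Theorem 3]). Here is its optimal form in the separable case.

**Corollary 2.** *Let $\Phi$ be a nonconstant continuous convex function. If $G_\Phi$ contains a line, then $\Phi$ is bounded below. If $G_\Phi$ contains no line and $X$ is separable, then $G_\Phi=G_\Psi$ for some continuous convex function $\Psi$ unbounded below.*

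*Proof of Corollary 2:* If $\Phi(x_0)<m<m'$, the homothety of center $x_0$ and ratio $(m-\Phi(x_0))/(m'-\Phi(x_0))$ maps $[\Phi\le m']$ into $[\Phi\le m]$. Hence $G_\Phi=\mathcal B([\Phi\le m])$ for every $m>\inf\Phi$, as noted in [4, Remark 5]. Apply (■), respectively Corollary 1, to the body $[\Phi\le m]$, and use the same identity for $\Psi$. $\square$

In a normed space, the function (4) is bounded on balls as large as the set $S$ permits.

**Theorem 2.** *Let $S$ be a wide and countably covering body in a normed space. Let $\mathcal F$ be the family of continuous convex functions, unbounded below, having $S$ as a sublevel set.*

*(a) Every member of $\mathcal F$ is unbounded above on every ball of radius greater than $r(S)$.*

*(b) Some member of $\mathcal F$ is bounded on every ball of radius less than $r(S)$.*

*(c) $\mathcal F$ contains a Lipschitz function if and only if $r(S)=+\infty$.*

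*Proof of Theorem 2:* (a) Let $\Phi\in\mathcal F$ with $S=[\Phi\le m]$, and suppose that $\Phi\le C$ on $B(z,R)$. Given $0<\lambda<1$, choose $x$ with $\lambda\Phi(x)+(1-\lambda)C\le m$. Then $S$ contains $\lambda x+(1-\lambda)B(z,R)$. Letting $\lambda\to0$ gives $R\le r(S)$.

(b) Assume that $0\in\operatorname{int}S$, and let $\Phi$ be given by (4). Fix $z\in X$ and $R<r(S)$. Choose a ball $B(x,R')\subset S$ with $\theta=R/R'<1$. Every $y\in P$ satisfies $R'\|y\|\le1-\langle x,y\rangle$. So if $y\in P$ and $\langle v,y\rangle\ge1$ for some $v\in B(z,R)$, then
$$1\le\langle z,y\rangle+R\|y\|\le\langle z-\theta x,y\rangle+\theta .$$
All such $y$ lie in the compact set $\{y\in P:\langle z-\theta x,y\rangle\ge1-\theta\}$, which misses $0$. By (3) and the norm boundedness of $P$, the function $\Phi$ is bounded above on $B(z,R)$. It is bounded below there because it has a continuous affine minorant.

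(c) Necessity follows from (a). For sufficiency, take the oriented distance of Hiriart-Urruty [6], written as
$$\Psi(z)=\sup\Big\{\langle z,y\rangle-\sup_{x\in S}\langle x,y\rangle:\ y\in\mathcal B(S),\ \|y\|=1\Big\}.$$
It is convex and $1$-Lipschitz, $[\Psi\le0]=S$, and $\Psi(x)\le-R$ whenever $B(x,R)\subset S$. $\square$

## 3. OPERATORS INTO $c_0(\Gamma)$: TWO FAMILIES OF EXAMPLES

The example of the introduction can be transplanted to many Banach spaces. The use of the Josefson–Nissenzweig theorem to produce continuous convex functions unbounded on a ball is known, see [1].

**Theorem 3.** *Let $X$ be a Banach space.*

*(a) $X$ contains a wide and countably covering body of finite inradius if and only if $X$ is infinite-dimensional.*

*(b) If some bounded linear operator from $X$ into a space $c_0(\Gamma)$ has nonseparable range, then the slab criterion is not optimal on $X$.*

Both parts rest on one lemma.

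**Lemma 3.** *Let $\kappa$ be $\omega$ or $\omega_1$. Let $x_\alpha\in X$ and $y_\alpha\in X^\star$, for $\alpha<\kappa$, satisfy*
$$\langle x_\alpha,y_\alpha\rangle=1,\qquad\langle x_\alpha,y_\beta\rangle=0\quad(\alpha<\beta).\tag{5}$$
*Suppose that $Tx=(\langle x,y_\alpha\rangle)_\alpha$ defines a bounded operator from $X$ into $c_0(\kappa)$. Then $S=\{x:\langle x,y_\alpha\rangle\le1\ \forall\alpha\}$ is a wide body, and it is countably covering if and only if $\kappa=\omega$.*

*Proof of Lemma 3:* Clearly $S$ is a body with $0\in\operatorname{int}S$. The set $\Sigma=\{t\in\ell_1(\kappa):t\ge0,\ \|t\|_1\le1\}$ is weak\* compact and convex, so the bipolar theorem gives $S^\circ=T^\star\Sigma$.

Let $t\in\ell_1(\kappa)\setminus\{0\}$, and let $\alpha$ be the least index with $t_\alpha\ne0$. By (5),
$$\langle x_\alpha,T^\star t\rangle=t_\alpha\neq0 .$$
Hence $T^\star$ is injective, and $0$, being extreme in $\Sigma$, is extreme in $S^\circ$. The same formula shows that Lemma 1(b) holds with $D=\{x_\alpha:\alpha<\omega\}$ when $\kappa=\omega$.

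When $\kappa=\omega_1$, each $Tx$ has countable support. Every countable $D$ is then annihilated by some $y_\alpha$, so Lemma 1(b) fails. $\square$

*Proof of Theorem 3:* (a) In finite dimension every ball lies in the convex hull of a finite set. So wide bodies have infinite inradius, by Lemma 2.

In infinite dimension, the Josefson–Nissenzweig theorem ([7], [13]) provides a weak\* null sequence $(v_m)$ with $\|v_m\|=1$. Suppose that $x_i,y_i$ satisfying (5) have been chosen for $i<n$. The matrix $(\langle x_i,y_j\rangle)_{i,j<n}$ is invertible. Hence a unique $h_m\in\operatorname{span}\{y_j:j<n\}$ agrees with $v_m$ at $x_0,\dots,x_{n-1}$, and $\|h_m\|\to0$. Choose $m\ge n$ with $\|h_m\|\le2^{-n-1}$, put $y_n=v_m-h_m$, and take $x_n$ with $\langle x_n,y_n\rangle=1$.

The sequence $(y_n)$ is bounded and weak\* null, and $\|y_n\|\ge1/2$. Let $S$ be given by Lemma 3. If $B(x,R)\subset S$, then $\langle x,y_n\rangle+R/2\le1$ for all $n$, whence $R\le2$.

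(b) Let $(v_\gamma)_{\gamma\in\Gamma}$ be the coordinate functionals of the operator. Uncountably many of them are nonzero, while only countably many are nonzero at any given point. We can therefore choose, by recursion on $\alpha<\omega_1$, a nonzero $y_\alpha=v_{\gamma_\alpha}$ vanishing at all earlier $x_\beta$, and then $x_\alpha$ with $\langle x_\alpha,y_\alpha\rangle=1$. The indices $\gamma_\alpha$ are distinct, and Lemma 3 applies with $\kappa=\omega_1$. $\square$

**Remark 1.** Part (b) applies whenever $X$ has a nonseparable quotient with a fundamental biorthogonal system, that is, one whose vectors span a dense subspace. Indeed, the normalized functionals of the system define the required operator. This covers all nonseparable spaces which are reflexive, weakly compactly generated, or of the form $L_1(\mu)$ or $\ell_\infty(\Gamma)$ (see the introduction of [2]).

## 4. NONSEPARABLE SPACES: AN EXAMPLE WHERE SLABS SUFFICE

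In spite of Remark 1, optimality of the slab criterion does not characterize separable Banach spaces.

**Theorem 4.** *There is a Banach space $X$ of density $\mathfrak c$, whose dual is isometric to $\ell_1(\mathfrak c)$, on which the slab criterion is optimal.*

The plan is as follows. If a body is not countably covering, its polar will contain uncountably many nonzero elements with disjoint supports. We arrange that every such family accumulates at two opposite nonzero points, which places the body in a slab. Subsections 4.1 and 4.2 build the space, and Subsection 4.3 completes the proof.

### 4.1. Convergent sequences in the Cantor set.

Let $\Omega=\{0,1\}^{\mathbb N}$, with the ultrametric $d(s,t)=2^{-\min\{k:\,s_k\ne t_k\}}$ for $s\neq t$. Put
$$M=\{(a,\tau)\in\ell_1(\mathbb N)\times\Omega^{\mathbb N}:\ a\ne0,\ \tau\text{ is injective}\}.$$
As a $G_\delta$ subset of a Polish space, $M$ is Polish. To $w=(a,\tau)\in M$ we associate
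$$R(w)=\tau(\mathbb N),\qquad\mu_w=\sum_{i}a(i)\,1_{\{\tau(i)\}}\in\ell_1(\Omega)\setminus\{0\}.$$
Call $A\subset M$ *disjoint* if the sets $R(w)$, $w\in A$, are pairwise disjoint. Call $Q\subset M$ *rich* if it is countable and its closure in $M$ contains a disjoint set of cardinality $\mathfrak c$.

We use Mycielski's theorem ([9, Theorem 19.1]) in the following form. If $F$ is a nonempty Polish space without isolated points and $G\subset F^2$ is a dense $G_\delta$ set, then $F$ contains a Cantor set all of whose pairs of distinct points belong to $G$.

**Lemma 4.** *Every uncountable disjoint set $A\subset M$ contains a rich set.*

*Proof of Lemma 4:* Delete from $A$ the points having a neighborhood which meets $A$ in a countable set. Since $M$ is second countable, only countably many points are deleted. The remaining set $A_0$ is nonempty and has no isolated points, and the same holds for its closure $F$.

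The set $G=\{(w,w')\in F^2:R(w)\cap R(w')=\emptyset\}$ is a $G_\delta$, being defined by the open conditions $\tau(i)\ne\tau'(j)$. It is dense, since it contains all pairs of distinct points of $A_0$. By Mycielski's theorem, $F$ contains a disjoint set of cardinality $\mathfrak c$. Any countable dense subset of $A_0$ is therefore rich. $\square$

**Lemma 5.** *There are a set $\Omega_1\subset\Omega$, an ordinal-valued map $\rho$ on $\Omega$, and points $s_m(t)\in\Omega$, for $t\in\Omega_1$ and $m\in\mathbb N$, with the following properties.*

*(a) For $t\in\Omega_1$, one has $\rho(s_m(t))<\rho(t)$ for all $m$, and $d(s_m(t),t)$ decreases strictly to $0$.*

*(b) Every uncountable disjoint set $A\subset M$ contains a sequence $w_n=(a_n,\tau_n)$ which converges to some $w=(a,\tau)\in M$ with $R(w)\subset\Omega_1$ and*
$$s_m(\tau(i))=\tau_{m+2i}(i)\qquad\forall i,m\in\mathbb N.\tag{6}$$

*Proof of Lemma 5:* Rich sets exist by Lemma 4, and there are at most $\mathfrak c$ of them. List them as $(Q_\xi)_{\xi<\mathfrak c}$, allowing repetitions. We choose points $w^\xi\in\overline{Q_\xi}$ by recursion. At stage $\xi$, the set
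$$E_\xi=\bigcup_{\eta\le\xi}\ \bigcup_{q\in Q_\eta}R(q)\ \cup\ \bigcup_{\eta<\xi}R(w^\eta)$$
has cardinality at most $\max(|\xi|,\aleph_0)<\mathfrak c$. Since $Q_\xi$ is rich, there is $w^\xi=(a,\tau)\in\overline{Q_\xi}$ with $R(w^\xi)\cap E_\xi=\emptyset$.

Take a sequence $(a_n,\tau_n)$ in $Q_\xi$ converging to $w^\xi$. For each $i$, the numbers $d(\tau_n(i),\tau(i))$ tend to $0$. They are positive, because $\tau_n(i)\in E_\xi$. After passing to a subsequence,
$$d(\tau_{n+1}(i),\tau(i))<d(\tau_n(i),\tau(i))\qquad\text{whenever }i\le n.$$
Define $s_m$ on $R(w^\xi)$ by (6), and put $\rho=\xi+1$ there. The sets $R(w^\xi)$ are pairwise disjoint, so these definitions do not conflict. Let $\Omega_1$ be their union, and put $\rho=0$ outside $\Omega_1$.

If $t\in R(w^\xi)$, then $s_m(t)\in E_\xi$. So $s_m(t)$ lies in no $R(w^\eta)$ with $\eta\ge\xi$, and $\rho(s_m(t))\le\xi<\rho(t)$. This proves (a). Part (b) holds because, by Lemma 4, $A$ contains some $Q_\xi$. $\square$

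### 4.2. The space and its dual.

For $t\in\Omega_1$, the spheres
$$I_m(t)=\{s\in\Omega:\ d(s,t)=d(s_m(t),t)\}$$
are clopen, pairwise disjoint, and do not contain $t$. By recursion on $\rho(t)$, define $\varphi_t:\Omega\to\{-1,0,1\}$ by
$$\varphi_t=1_{\{t\}}\quad(t\notin\Omega_1),\qquad\varphi_t=1_{\{t\}}+\sum_m(-1)^m\,1_{I_m(t)}\,\varphi_{s_m(t)}\quad(t\in\Omega_1).\tag{7}$$
Then $\varphi_t(t)=1$ for all $t$, and $\varphi_t(s_m(t))=(-1)^m$ for $t\in\Omega_1$.

**Lemma 6.** *For all $s,t\in\Omega$,*
$$\varphi_t=\varphi_t(s)\,\varphi_s\quad\text{on a neighborhood of }s.\tag{8}$$
*Each set $K_t=\{\varphi_t\ne0\}$ is countable and closed.*

*Proof of Lemma 6:* We argue by induction on $\rho(t)$. Countability is clear from (7), and (8) is trivial for $s=t$.

If $t\in\Omega_1$ and $s\in I_m(t)$, then $\varphi_t=(-1)^m\varphi_{s_m(t)}$ near $s$, and the induction hypothesis gives (8). In the remaining cases $s\ne t$ and $\varphi_t$ vanishes near $s$, because $d(\cdot,t)$ is constant near $s$. So (8) holds again.

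Finally, (8) shows that the zero set of $\varphi_t$ is open. $\square$

Let $X$ be the linear space of all functions $x:\Omega\to\mathbb R$ such that
$$\lim_{u\to s}\big(x(u)-x(s)\varphi_s(u)\big)=0\qquad\forall s\in\Omega.\tag{9}$$
These functions are locally bounded, hence bounded, and (9) is preserved by uniform limits. So $X$ is a Banach space for the supremum norm. By (8), it contains $g\varphi_t$ for all $g\in C(\Omega)$ and $t\in\Omega$. Taking $s=t$ and $u=s_m(t)$ in (9) gives
$$\lim_m\,(-1)^mx(s_m(t))=x(t)\qquad\forall x\in X,\ t\in\Omega_1.\tag{10}$$

Let $V_k(t)$ be the clopen ball $\{s:d(s,t)\le2^{-k}\}$, and put $x_{t,k}=1_{V_k(t)}\varphi_t\in X$. Each $\mu\in\ell_1(\Omega)$ acts on $X$ by $\langle x,\mu\rangle=\sum_sx(s)\mu(s)$. By dominated convergence,
$$\mu(t)=\lim_k\,\langle x_{t,k},\mu\rangle.\tag{11}$$

**Proposition 1.** *Every element of $X$ has countable support, and $X$ has density $\mathfrak c$. The above pairing identifies $X^\star$ isometrically with $\ell_1(\Omega)$.*

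*Proof of Proposition 1:* Let $x\in X$ and $\varepsilon>0$. By (9) and compactness, there are finitely many clopen sets $W_j$ covering $\Omega$, and points $t_j$, such that $|x-x(t_j)\varphi_{t_j}|\le\varepsilon$ on $W_j$. Shrinking the $W_j$, we may suppose that they form a partition. Then
$$\Big\|x-\sum_jx(t_j)\,1_{W_j}\varphi_{t_j}\Big\|\le\varepsilon .$$
So the functions $1_W\varphi_t$, with $W$ clopen and $t\in\Omega$, span a dense subspace. It follows that all supports are countable and that the density is at most $\mathfrak c$. Any family of fewer than $\mathfrak c$ elements of $X$ has a common zero $t$, and so cannot approximate $\varphi_t$. Hence the density is $\mathfrak c$.

The map $\ell_1(\Omega)\to X^\star$ has norm at most $1$, and it is injective by (11). Let $y\in X^\star$. For $t\in\Omega$ and $g\in C(\Omega)$ we have
$$|\langle g\varphi_t,y\rangle|\le\|y\|\max_{K_t}|g|.$$
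By the Riesz theorem, $g\mapsto\langle g\varphi_t,y\rangle$ is a finite signed measure $\nu_t$ carried by the countable compact set $K_t$. Put
$$\mu(t)=\nu_t(\{t\})=\lim_k\,\langle x_{t,k},y\rangle .$$

If $F\subset\Omega$ is finite and $k$ is large, the balls $V_k(t)$, $t\in F$, are disjoint. The vector $\sum_{t\in F}\operatorname{sign}(\mu(t))\,x_{t,k}$ then has norm at most $1$. Applying $y$ and letting $k\to\infty$ gives $\sum_{t\in F}|\mu(t)|\le\|y\|$. Thus $\mu\in\ell_1(\Omega)$ and $\|\mu\|_1\le\|y\|$.

By (8),
$$\nu_t(\{s\})=\lim_k\,\langle1_{V_k(s)}\varphi_t,y\rangle=\varphi_t(s)\mu(s).$$
Therefore $\langle g\varphi_t,y\rangle=\sum_sg(s)\varphi_t(s)\mu(s)$ for all $g$ and $t$. So $y$ and $\mu$ agree on a dense subspace of $X$, and $y=\mu$. $\square$

### 4.3. Proof of the optimality of the slab criterion.

*Proof of Theorem 4:* Let $X$ be the space of Proposition 1, and let $S\subset X$ be a body which is not countably covering. By Theorem 1, it suffices to show that $S$ lies in a slab. We may suppose that $0\in\operatorname{int}S$, and we put $P=S^\circ$.

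Let $C\subset\Omega$ be countable. By Lemma 1, some $\mu\in P\setminus\{0\}$ annihilates the countable set $\{x_{t,k}:t\in C,\ k\in\mathbb N\}$. By (11), $\mu$ vanishes on $C$. Enlarge the support of $\mu$ to a countably infinite subset of $\Omega\setminus C$, and enumerate this subset without repetition. This writes $\mu=\mu_w$ with $w\in M$ and $R(w)\cap C=\emptyset$.

Repeat this step $\omega_1$ times, each time taking for $C$ the union of the sets $R(w)$ already obtained. The result is an uncountable disjoint set $A\subset M$ such that $\mu_w\in P$ for all $w\in A$.

Let $w_n=(a_n,\tau_n)\in A$ and $w=(a,\tau)\in M$ be given by Lemma 5(b), and fix $x\in X$. By (6) and (10),
$$\lim_n\,(-1)^nx(\tau_n(i))=x(\tau(i))\qquad\forall i\in\mathbb N.$$
Moreover,
$$\big|(-1)^n\langle x,\mu_{w_n}\rangle-\langle x,\mu_w\rangle\big|\le\|x\|\,\|a_n-a\|_1+\sum_i|a(i)|\,\big|(-1)^nx(\tau_n(i))-x(\tau(i))\big|.$$
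The right-hand side tends to $0$, by the convergence of $a_n$ and by dominated convergence. Hence $\mu_{w_{2n}}\to\mu_w$ and $\mu_{w_{2n+1}}\to-\mu_w$ in the weak\* topology.

Since $P$ is closed, it contains both $\mu_w$ and $-\mu_w$. As $\mu_w\neq0$, the body $S$ lies in the slab $\{x:|\langle x,\mu_w\rangle|\le1\}$. $\square$

## 5. FINAL REMARKS

The signs in (7) cannot be omitted. If $(-1)^m$ is replaced by $1$, Lemma 6 and Proposition 1 hold with the same proofs, but now $x_{t,k}\ge0$. Consider the body $\{x:x(t)\le1\ \forall t\in\Omega\}$. It contains all negative multiples of the $x_{t,k}$. By (11), its barrier cone consists of nonnegative elements, so the body is wide. It is not countably covering, because every countable subset of the space has a common zero.

Whether density $\aleph_1$ can be reached in Theorem 4 depends on the axioms of set theory.

**Proposition 2.** *Under the Continuum Hypothesis, the slab criterion is optimal on some Banach space of density $\aleph_1$. Under Martin's Maximum it is optimal on no such space, and $\mathfrak c$ is the least density of a nonseparable Banach space on which it is optimal.*

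*Proof of Proposition 2:* The first statement follows from Theorem 4. Under Martin's Maximum, every Banach space of density $\aleph_1$ has a quotient with a Schauder basis of length $\omega_1$ (Todorcevic [15]). Such a basis, with its coordinate functionals, is a fundamental biorthogonal system, so Theorem 3(b) and Remark 1 apply. Martin's Maximum also implies $\mathfrak c=\aleph_2$ ([5]), and Theorem 4 completes the proof. $\square$

Martin's Maximum is consistent relative to a supercompact cardinal ([5]). Under that consistency assumption, the existence of an example of density $\aleph_1$ is therefore independent of ZFC.

In the other direction we have no bound. We do not know whether the slab criterion can be optimal on a Banach space of density greater than $\mathfrak c$.

## REFERENCES

[1] J. M. Borwein, S. Fitzpatrick, J. Vanderwerff, Examples of convex functions and classifications of normed spaces, *J. Convex Anal.*, **1**, 61-73, 1994.

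[2] S. Dantas, P. Hájek, T. Russo, Smooth and polyhedral norms via fundamental biorthogonal systems, arXiv:2201.03379, 2022.

[3] E. K. van Douwen, A technique for constructing honest locally compact submetrizable examples, *Topology Appl.*, **47**, 179-201, 1992.

[4] E. Ernst, M. Théra, M. Volle, Self-equilibrated sets and functions in dual vector spaces: two boundedness criteria, Rapport de recherche 2006-01, XLIM, Université de Limoges, 2006.

[5] M. Foreman, M. Magidor, S. Shelah, Martin's Maximum, saturated ideals, and non-regular ultrafilters. Part I, *Ann. of Math.*, **127**, 1-47, 1988.

[6] J.-B. Hiriart-Urruty, Tangent cones, generalized gradients and mathematical programming in Banach spaces, *Math. Oper. Res.*, **4**, 79-97, 1979.

[7] B. Josefson, Weak sequential convergence in the dual of a Banach space does not imply norm convergence, *Ark. Mat.*, **13**, 79-89, 1975.

[8] I. Juhász, K. Kunen, M. E. Rudin, Two more hereditarily separable non-Lindelöf spaces, *Canad. J. Math.*, **28**, 998-1005, 1976.

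[9] A. S. Kechris, *Classical Descriptive Set Theory*, GTM 156, Springer-Verlag, New York, 1995.

[10] P. Koszmider, On a problem of Rolewicz about Banach spaces that admit support sets, *J. Funct. Anal.*, **257**, 2723-2741, 2009.

[11] J. Lindenstrauss, D. E. Wulbert, On the classification of the Banach spaces whose duals are $L_1$ spaces, *J. Funct. Anal.*, **4**, 332-349, 1969.

[12] J. Lopez-Abad, S. Todorcevic, Generic Banach spaces and generic simplexes, *J. Funct. Anal.*, **261**, 300-386, 2011.

[13] A. Nissenzweig, $w^*$ sequential convergence, *Israel J. Math.*, **22**, 266-272, 1975.

[14] R. T. Rockafellar, Level sets and continuity of conjugate convex functions, *Trans. Amer. Math. Soc.*, **123**, 46-63, 1966.

[15] S. Todorcevic, Biorthogonal systems and quotient spaces via Baire category methods, *Math. Ann.*, **335**, 687-715, 2006.
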